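# A Transformational Characterization Without Detours for Structures with Hidden and Selection Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Chickering (1995) showed that one can pass between two equivalent Bayesian network structures, without leaving their equivalence class, by reversing each differing edge once. We extend this theorem, with its exact step count, to networks with hidden and selection variables. If two Markov equivalent maximal ancestral graphs differ in $d$ edge marks, then exactly $d$ single mark changes lead from one to the other through equivalent acyclic mixed graphs. We also determine the cost of keeping the intermediate graphs ancestral. This is possible if and only if the two graphs have the same undirected triangles. In that case $2d^2$ changes suffice, $d+d^2/72$ can be necessary, and computing the minimum is NP-hard. Our examples disprove conjectures of Zhang and Spirtes (2005) and of Tian (2005).

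## 1 INTRODUCTION

The structure of a Bayesian network is an acyclic directed graph (*dag*), from which conditional independencies are read by d-separation. When some variables are hidden, or the sample has been selected on the values of others, the independencies among the observed variables may not be those of any dag. They are always those of a *maximal ancestral graph* (MAG), whose edges can be directed, bidirected or undirected (Richardson and Spirtes, 2002).

Graphs that imply the same independencies are *equivalent*. Theorem 2 of Chickering (1995) makes two assertions about equivalent dags. They are connected by covered edge reversals, and the connection needs *no detours*: each difference is corrected once and nothing else is touched. Chickering (2002) later treated inclusion between dag models.

For MAGs without undirected edges, Zhang and Spirtes (2005) and Tian (2005) determined when adding or deleting one arrowhead yields an equivalent MAG. Zhang and Spirtes proved that such changes connect each equivalence class. Their sequence may take detours, and they conjectured that detours can always be avoided. Tian made a related conjecture. Both papers observe that once undirected edges are present, single changes through MAGs do not even connect the class. To our knowledge, these are the strongest previous results of this kind for MAGs.

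Our first result recovers both of Chickering's assertions for all MAGs, including those with undirected edges. The intermediate graphs need not be ancestral, but each of them describes a Bayesian network with hidden and selection variables. On dags the construction gives back Chickering's theorem.

Our second result shows that leaving the ancestral graphs cannot be avoided. We characterize the pairs of MAGs that are connected through equivalent MAGs, and prove that the worst-case number of changes is $\Theta(d^2)$, where $d$ is the number of differences. The upper bound does not depend on the size of the graphs. The Zhang–Spirtes conjecture already fails on ten nodes.

Section 2 fixes notation and states the earlier results that we use. Section 3 proves the characterization, and Section 4 treats transformations through MAGs. Two lemmas are proved in the Appendix.

## 2 NOTATION

All graphs have a finite node set $U$, no loops, and at most one edge between any two nodes. An edge has a *mark* at each end, either an *arrowhead* or a *tail*, and so is directed ($x\to y$), bidirected ($x\leftrightarrow y$) or undirected ($x-y$). We write $(x,y)$ for **the mark at $x$** on the edge between $x$ and $y$, and $A_{\mathcal G}$ for the set of arrowheads of $\mathcal G$. For graphs with the same skeleton (the same adjacencies), $\Delta(\mathcal G,\mathcal G')$ is the symmetric difference of $A_{\mathcal G}$ and $A_{\mathcal G'}$. A *mark change* adds or deletes one arrowhead.

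A *structure* is such a graph with no directed cycle. A *topological sort* of a structure is a total order of $U$ in which $x$ precedes $y$ whenever $x\to y$. A structure $\mathcal G$ stands for a dag $D(\mathcal G)$, obtained as follows. Replace each $x\leftrightarrow y$ by $x\leftarrow h\to y$ with a new *hidden* node $h$, and each $x-y$ by $x\to s\leftarrow y$ with a new *selection* node $s$. For disjoint $X,Y,Z\subseteq U$, we say that $Z$ *separates* $X$ and $Y$ in $\mathcal G$ if $Z$, together with all selection nodes, d-separates them in $D(\mathcal G)$.

**Definition 1** *Two structures are equivalent, written $\mathcal G\approx\mathcal G'$, if they have the same separations.*

This is Markov equivalence. For dags it agrees with the notion used by Chickering (1995). Constraints other than independence, which hidden variables can impose, play no role in this paper.

A structure is *maximal* if any two nonadjacent nodes are separated by some set. Adjacent nodes are never separated, so equivalent maximal structures have the same skeleton. A structure is *ancestral* if

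- there is no arrowhead $(x,y)$ together with a directed path from $x$ to $y$, and
- there is no arrowhead at a node that lies on an undirected edge.

A MAG is a maximal ancestral structure. For MAGs our separation is the usual m-separation (Richardson and Spirtes, 2002, Section 6). In a MAG, if there is an arrowhead at $x$ and $(x,y)$ is a tail, then $x\to y$.

Let $An_{\mathcal G}(X)$ be the set of nodes with a directed path, possibly of length zero, to a node of $X$ *or to an end of an undirected edge*.

A *collider path* is a path on which both marks at every interior node are arrowheads. A single edge is a collider path. A collider path is *minimal* if no proper subsequence with the same ends is a collider path.

**Definition 2** *$\mathcal G$ absorbs $\mathcal H$ if, for every collider path of $\mathcal H$, there is a collider path of $\mathcal G$ with the same ends that uses only nodes of the first path.*

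Absorption is transitive. For graphs with the same skeleton, $A_{\mathcal H}\subseteq A_{\mathcal G}$ implies that $\mathcal G$ absorbs $\mathcal H$. We rely on the following two theorems.

**Theorem 1** *[Richardson and Spirtes, 2002] Let $\mathcal G$ be a structure.*

1. *Let $a$ and $b$ be distinct nodes of $X\subseteq U$. Some set containing $X\setminus\{a,b\}$ separates $a$ and $b$ if and only if no collider path between them has all its interior nodes in $An_{\mathcal G}(X)$.*
2. *If $\mathcal G$ is maximal, then deleting every arrowhead $(x,y)$ with $x\in An_{\mathcal G}(y)$ gives a MAG equivalent to $\mathcal G$.*

Part 1 is their Theorem 4.2 on inducing paths. It is applied to $D(\mathcal G)$, marginalizing the hidden nodes and conditioning on the selection nodes and $X\setminus\{a,b\}$. Part 2 is their construction of the MAG of $D(\mathcal G)$ (Section 4, in particular Theorem 4.18).

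**Theorem 2** *[Zhao, Zheng and Liu, 2005] Two MAGs are equivalent if and only if they have the same minimal collider paths.*

In the Appendix we extend Theorem 2 as follows. Meek and Sadeghi (2026) give a criterion of the same type for a wider class of graphs, under a different reading of undirected edges.

**Lemma 1** *For maximal structures $\mathcal G$ and $\mathcal H$, the following are equivalent:*

1. *$\mathcal G\approx\mathcal H$.*
2. *$\mathcal G$ and $\mathcal H$ have the same minimal collider paths.*
3. *$\mathcal G$ absorbs $\mathcal H$, and every minimal collider path of $\mathcal G$ is a collider path of $\mathcal H$.*

Thus equivalent maximal structures absorb each other. Also, if $(a,c,b)$ is a collider path in just one of them, then $a$ and $b$ are adjacent.

## 3 THE CHARACTERIZATION AND SOME CONSEQUENCES

We first identify the mark changes that preserve equivalence. We then give an algorithm that schedules them without detours. Sections 3.1 and 3.2 specialize the result to dags and examine its hypothesis.

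**Definition 3** *Let $\mathcal H^-$ and $\mathcal H^+$ be structures that differ in one mark, which is an arrowhead in $\mathcal H^+$. The change between them, in either direction, is covered if $\mathcal H^-$ is maximal and absorbs $\mathcal H^+$.*

For example, changing $x\to y$ to $x\leftrightarrow y$ in a dag is covered exactly when every parent of $x$ is a parent of $y$.

**Lemma 2** *Suppose that $\mathcal H^-$ or $\mathcal H^+$ is maximal. Then $\mathcal H^-\approx\mathcal H^+$ if and only if the change is covered.*

**Proof:** **(if)** We have $An_{\mathcal H^+}(X)\subseteq An_{\mathcal H^-}(X)$ for all $X$. Since $\mathcal H^-$ is maximal and absorbs $\mathcal H^+$, Theorem 1 shows that $\mathcal H^+$ is maximal. Every collider path of $\mathcal H^-$ is one of $\mathcal H^+$, so Lemma 1 gives equivalence.

**(only if)** The two structures have the same skeleton and the same separations, so both are maximal. Now apply Lemma 1. $\square$

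Fix a maximal structure $\mathcal G$ and a MAG $\mathcal G'\approx\mathcal G$. Let $F$ be the set of edges that are undirected in at least one of them.

A path $(q_0,\dots,q_m)$ with $m\ge0$ is a *tail path* if each mark $(q_i,q_{i+1})$ is a tail in at least one of the two graphs. Let $Cl(X)$ be the set of nodes with a tail path to a node of $X$ or to an end of an edge of $F$. This is the smallest superset of $X$ closed under both $An_{\mathcal G}$ and $An_{\mathcal G'}$.

A mark $(x,y)$ is *firm* if $x\notin Cl(y)$. A firm mark is an arrowhead in both graphs. The next lemma is proved in the Appendix.

**Lemma 3** *Let $\mathcal H$ be a structure with the skeleton of $\mathcal G'$, in which every firm mark is an arrowhead and every undirected edge belongs to $F$. If $\mathcal G'$ absorbs $\mathcal H$, then $\mathcal H$ is maximal and $\mathcal H\approx\mathcal G'$.*

The algorithm takes a set $K$ of arrowheads to be kept, where
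$$\{\text{firm marks}\}\subseteq K\subseteq A_{\mathcal G}\cap A_{\mathcal G'} .$$
For a total order $\sigma$ of $U$, let $\mathcal H_\sigma$ be the graph on the common skeleton whose arrowheads are
$$K\ \cup\ \{(x,y): \text{the edge } xy \text{ is not in } F \text{ and } y \text{ precedes } x \text{ in } \sigma\}.$$
No mark of $K$ lies on an edge of $F$. So the undirected edges of $\mathcal H_\sigma$ are exactly those of $F$, and its directed edges point forward in $\sigma$. If $\sigma$ is a topological sort of $\mathcal G$, then $A_{\mathcal H_\sigma}\subseteq A_{\mathcal G}$, and likewise for $\mathcal G'$.

The *span* of $(x,y)$ in an order is the position of $y$ minus the position of $x$. It may be negative.

**Algorithm Transform**$(\mathcal G,\mathcal G',K)$
**Input:** $\mathcal G$, $\mathcal G'$ and $K$ as above
**Output:** A sequence of mark changes from $\mathcal G$ to $\mathcal G'$

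1. Choose topological sorts $\prec$ of $\mathcal G$ and $\prec'$ of $\mathcal G'$.
2. Pass from $\mathcal G$ to $\mathcal H_\prec$ by deleting the surplus arrowheads in order of nonincreasing span in $\prec$.
3. Set $\sigma={\prec}$. Take the nodes $z$ from last to first in $\prec'$. While $z$ is immediately followed in $\sigma$ by a node $c\prec' z$:
   - If $z$ and $c$ are joined by an edge not in $F$, add $(z,c)$ unless it is in $K$, and then delete $(c,z)$ unless it is in $K$.
   - Swap $z$ and $c$ in $\sigma$.
4. Pass from $\mathcal H_{\prec'}$ to $\mathcal G'$ by running Step 2 for $\mathcal G'$ and $\prec'$ backwards.

When the turn of $z$ begins, $\sigma$ lists $z$ and its $\prec'$-predecessors in the order $\prec$, followed by the other nodes in the order $\prec'$. Hence Step 3 ends with $\sigma={\prec'}$, and no two nodes are swapped twice. A swap from $\sigma$ to $\sigma'$ takes $\mathcal H_\sigma$ to $\mathcal H_{\sigma'}$ by way of the graph that has the arrowheads of both.

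The outline of deleting, reversing and then adding arrowheads comes from Zhang and Spirtes (2005). Working backwards from the sinks of the target follows Chickering (2002), and the arrowheads common to equivalent MAGs were studied by Ali and Richardson (2002). The new point is that all common arrowheads can be kept while edges are reversed, which rests on Lemma 5 below.

**Lemma 4** *Every graph visited by the algorithm is a structure whose arrowheads include $K$ and whose undirected edges belong to $F$. A mark that is in $K$, or is a tail in both $\mathcal G$ and $\mathcal G'$, never changes. A mark in $\Delta(\mathcal G,\mathcal G')$ changes exactly once. Any other mark changes at most twice.*

**Proof:** Each graph visited has all the arrowheads of some $\mathcal H_\sigma$, which gives the claims about $K$ and $F$.

In Step 3 all directed edges point forward in the current order. Suppose that Step 2 produces an edge $y\to x$ with $x\prec y$. Then $(y,x)$ has been deleted, so the edge is in $F$. But then $(x,y)$ is also surplus and has larger span, so it was deleted first, a contradiction. Step 4 is symmetric. Hence no directed cycle arises.

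Each of Steps 2, 3 and 4 changes a given mark at most once. Let $g,s,s',g'\in\{0,1\}$ indicate whether the mark is an arrowhead in $\mathcal G,\mathcal H_\prec,\mathcal H_{\prec'},\mathcal G'$ respectively. The mark changes $|g-s|+|s-s'|+|s'-g'|$ times, where $s\le g$ and $s'\le g'$. This number is $0$ if $g=g'=0$, is $1$ if $g\ne g'$, and is at most $2$ if $g=g'=1$. $\square$

**Lemma 5** *Let $z$ be a node and let $P=\{x:x\prec' z\}$. Let $\mathcal H$ have the skeleton of $\mathcal G'$, and suppose that each arrowhead $(x,y)$ of $\mathcal H$ satisfies:*

- *(a) if $x\notin P$, then $(x,y)\in A_{\mathcal G'}$;*
- *(b) if $x\in P$, then $(x,y)\in A_{\mathcal G}$;*
- *(c) if $x\in P$ and $z\prec' y$, then $(x,y)\in A_{\mathcal G'}$.*

*Then $\mathcal G'$ absorbs $\mathcal H$.*

**Proof:** Take a collider path of $\mathcal H$ and cut it at its interior nodes outside $P$, which we call *cut nodes*. Consider a piece $(u,a_1,\dots,a_k,v)$, and let $X=\{a_1,\dots,a_k\}\subseteq P$. We find a collider path of $\mathcal G'$ from $u$ to $v$, with interior in $X$, that has an arrowhead at each end that is a cut node. Concatenating these paths proves the lemma.

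If $k=0$, the edge itself serves, by (a). Let $k\geq1$. By (a), a cut node has an arrowhead in $\mathcal G'$, so it lies on no undirected edge of $\mathcal G'$. It also follows all of $X$ in $\prec'$. Therefore every edge of $\mathcal G'$ between a cut node and $X$ has an arrowhead at the cut node.

By (b), the piece is a collider path of $\mathcal G$. Since $\mathcal G'$ absorbs $\mathcal G$, it has a collider path from $u$ to $v$ with interior in $X$. This path serves unless it is a single edge with a tail at a cut node. By symmetry, we may thus assume that $u$ is a cut node and that $u\to v$ in $\mathcal G'$.

Now $v$ has an arrowhead in $\mathcal G'$, and $z\prec' v$. So every edge of $\mathcal G'$ between $v$ and $X$ has an arrowhead at $v$. Together with (c), this gives
$$a_k\leftrightarrow v \quad\text{in } \mathcal G'. \tag{1}$$

Let $Q_u$ be the set of nodes of $X$ that can be reached from $u$ in $\mathcal G'$ by a path of bidirected edges inside $X\cup\{u\}$. Define $Q_v$ likewise. If $Q_u$ meets $Q_v$, there is a bidirected path from $u$ to $v$ through $X$, and it serves. Suppose that the two sets are disjoint.

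Let $a\in X\setminus Q_u$. The part of the piece from $u$ to $a$ is a collider path of $\mathcal G$. So $\mathcal G'$ has a collider path $(u=p_0,\dots,p_r=a)$ inside $X\cup\{u\}$. All its marks at $p_0,\dots,p_{r-1}$ are arrowheads. Since $a\notin Q_u$, the remaining mark is a tail, so $a\to p_{r-1}$. In the same way, each node of $X\setminus Q_v$ has a child in $X\cup\{v\}$.

Thus in $\mathcal G'$ every node of $X$ has a child in $X\cup\{u,v\}$. By acyclicity, $a_k$ has a directed path to $u$ or to $v$. Since $u\to v$, it has one to $v$. This contradicts (1), because $\mathcal G'$ is ancestral. $\square$

**Lemma 6** *Every graph visited by the algorithm is maximal and equivalent to $\mathcal G'$.*

**Proof:** By Lemmas 3 and 4, it suffices to show that $\mathcal G'$ absorbs the graph. In Step 2 its arrowheads lie in $A_{\mathcal G}$, and in Step 4 they lie in $A_{\mathcal G'}$, so only Step 3 needs attention.

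We check the conditions of Lemma 5 during the turn of $z$. Arrowheads in $K$ satisfy all three. Any other arrowhead $(x,y)$ lies on an edge outside $F$, and $y$ precedes $x$ in one of the orders occurring in this turn. If $x\notin P$, this implies $y\prec' x$, so $(x,y)\in A_{\mathcal G'}$. If $x\in P$, it implies $y\in P\cup\{z\}$ and $y\prec x$, because only $z$ is being moved, and it moves to later positions. Then $(x,y)\in A_{\mathcal G}$ and (c) is vacuous. $\square$

We can now state the main result.

**Theorem 3** *Let $\mathcal G$ and $\mathcal G'$ be equivalent maximal structures, at least one of which is a MAG. Then $\mathcal G$ can be turned into $\mathcal G'$ by exactly $|\Delta(\mathcal G,\mathcal G')|$ mark changes, in such a way that:*

1. *Every change is covered.*
2. *Every intermediate graph is a maximal structure equivalent to $\mathcal G$.*
3. *An edge is undirected in an intermediate graph only if it is undirected in $\mathcal G$ or in $\mathcal G'$.*

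**Proof:** Sequences can be reversed, so assume that $\mathcal G'$ is a MAG. Run **Transform** with $K=A_{\mathcal G}\cap A_{\mathcal G'}$. Lemma 4 gives the number of changes and Condition 3. Lemmas 4 and 6 give Condition 2, and Lemma 2 then gives Condition 1. $\square$

No shorter sequence is possible. The algorithm makes no equivalence tests and takes time $O(|U|^2)$. Any prior knowledge of individual marks that both graphs satisfy is satisfied throughout the transformation.

### 3.1 DAGS

Let $\mathcal G$ and $\mathcal G'$ be dags, and let $K=A_{\mathcal G}\cap A_{\mathcal G'}$. Then Steps 2 and 4 do nothing. If Step 3 swaps adjacent nodes $z$ and $c$, then $z\to c$ in $\mathcal G$ and $c\to z$ in $\mathcal G'$. Neither mark of this edge is in $K$, so the two changes reverse it.

Every second graph in the sequence is therefore a dag equivalent to $\mathcal G$, and each differing edge is reversed once. By Lemma 1 of Chickering (1995), a reversal yields an equivalent dag only if the edge is covered in his sense. Thus his Theorem 2 is a special case of Theorem 3.

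### 3.2 NON-ANCESTRAL STRUCTURES

**Corollary 1** *Two maximal structures are equivalent if and only if they are connected by covered mark changes.*

**Proof:** Covered changes preserve equivalence by Lemma 2. Conversely, Theorem 1 gives a MAG equivalent to both structures, and Theorem 3 connects each of them to it. $\square$

The exact count does require one ancestral graph. Take nodes $p,q,x,y,v,w$, let $p$ and $q$ be parents of the other four, and add
$$w\leftrightarrow x,\qquad x\to v,\qquad v\leftrightarrow y,\qquad y\to w .$$
Complete this to $\mathcal G$ with $x\to y$, and to $\mathcal G'$ with $y\to x$.

The nonadjacent pairs are $\{v,w\}$ and $\{p,q\}$. In both graphs no collider path joins $v$ and $w$, and the minimal ones joining $p$ and $q$ are the four paths $p\to c\leftarrow q$. So the graphs are maximal and equivalent.

They differ in two marks, and a two-step transformation must pass through $x\leftrightarrow y$ or $x-y$. By Theorem 1, the first makes $v$ and $w$ inseparable, through the path $(w,x,y,v)$. The second makes $p$ and $q$ inseparable, through $(p,x,q)$.

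## 4 TRANSFORMING THROUGH ANCESTRAL GRAPHS

A learning procedure that stores MAGs may need every intermediate graph to be a MAG. For equivalent MAGs, let $dist(\mathcal G,\mathcal G')$ be the least number of mark changes leading from one to the other through equivalent MAGs. It is infinite if there is no such sequence. Throughout this section, $d=|\Delta(\mathcal G,\mathcal G')|$.

For MAGs without undirected edges, Zhang and Spirtes (2005, Section 2.3) conjectured that $dist(\mathcal G,\mathcal G')=d$. They proved this when one set of arrowheads contains the other, and when all bidirected edges of both graphs are shared by the whole class. Conjecture 1 of Tian (2005) asserts that if $\mathcal G\neq\mathcal G'$, then some mark on some differing edge of $\mathcal G$ can be changed to give an equivalent MAG.

Section 4.1 bounds the distance from above. Section 4.2 gives lower bounds of the same order and refutes both conjectures.

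### 4.1 THE ALGORITHM

We use **Transform** again, now with the smallest permitted $K$. Call a mark of $A_{\mathcal G}\cap A_{\mathcal G'}$ *loose* if it is not firm, and let $f$ be the number of loose marks.

**Lemma 7** *Let $\mathcal G\approx\mathcal G'$ be MAGs with the same undirected edges, and let $K$ be the set of firm marks. Then every graph visited by* **Transform** *is ancestral.*

**Proof:** All marks at the ends of edges of $F$ are tails in both graphs, so by Lemma 4 they remain tails.

Suppose that a visited graph has an arrowhead $(a,b)$ and a directed path from $a$ to $b$. The path has at least two edges. None of its tails is firm, so $a\in Cl(b)$ and $(a,b)\notin K$.

In Step 3, the graph is some $\mathcal H_\sigma$, or has the arrowheads of two consecutive such graphs. The path runs forward in each order involved. So $(a,b)$ is a tail, a contradiction.

In Step 2, the path runs forward in $\prec$, so $(a,b)$ is surplus. Since $\mathcal G$ is ancestral, the path contains an edge $x\to y$ whose mark $(x,y)$ has already been deleted. But $(a,b)$ has larger span, so it was deleted earlier, again a contradiction. Step 4 is symmetric. $\square$

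The next lemma shows that loose marks occur only next to differences.

**Lemma 8** *Let $\mathcal G\approx\mathcal G'$ be MAGs with the same undirected edges. For each loose mark $(a,b)$, the set $\Delta(\mathcal G,\mathcal G')$ contains marks of the forms $(a,p)$ and $(q,b)$. Hence $f\le d(d-1)$.*

**Proof:** Write $\Delta=\Delta(\mathcal G,\mathcal G')$. The ends of edges of $F$ carry no arrowheads. Working backwards, a tail path to such a node therefore consists of edges of $F$. Since $a$ carries an arrowhead and lies in $Cl(b)$, it has a tail path to $b$. Let $(a=q_0,\dots,q_m=b)$ be a shortest one.

We claim that $(a,q_1)\in\Delta$. Let $j$ be the least index with $(q_j,q_{j+1})\in\Delta$, or let $j=m$ if there is none. Then $q_0\to\cdots\to q_j$ in both graphs. As $(a,b)$ is an arrowhead, $j<m$.

Suppose that $j>0$. Then $(q_{j-1},q_j,q_{j+1})$ is a collider path in just one graph, so $q_{j-1}$ and $q_{j+1}$ are adjacent. In the other graph $q_{j-1}\to q_j\to q_{j+1}$, so $(q_{j-1},q_{j+1})$ is a tail there. This shortens the tail path. Hence $j=0$, as claimed. In particular, $q_1\ne b$.

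We find $(q,b)$ by induction on $m$. The path $(q_1,a,b)$ is a collider path in just one graph, so $q_1$ and $b$ are adjacent. The mark $(q_1,b)$ is not a tail in both graphs, for then one of them would contain $a\to q_1\to b$. So it either lies in $\Delta$, and we are done, or is a loose mark with a shorter tail path, and induction applies.

The marks $(a,p)$ and $(q,b)$ are distinct because $(a,b)\notin\Delta$. As an ordered pair they determine $(a,b)$, which gives the bound. $\square$

**Theorem 4** *Let $\mathcal G\approx\mathcal G'$ be MAGs. Then $dist(\mathcal G,\mathcal G')$ is finite if and only if they have the same triangles of undirected edges, and in that case*
$$dist(\mathcal G,\mathcal G')\le 2d^2 .$$
*If they have the same undirected edges, then $dist(\mathcal G,\mathcal G')\le d+2f$.*

**Proof:** If the undirected edges agree, Lemmas 4, 6 and 7 give the bound $d+2f$. This is at most $2d^2$ by Lemma 8.

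Changing one mark of an undirected triangle gives a non-ancestral graph. So a change between MAGs neither destroys nor creates such a triangle, and the condition is necessary.

Now let the triangles agree but not the undirected edges. By symmetry, assume that $\mathcal G$ has an edge $x-y$ with $(y,x)\in A_{\mathcal G'}$. Choose it with $y$ as late as possible in a topological sort of $\mathcal G'$.

Suppose that $\mathcal G$ has another undirected edge $y-t$. An edge between $x$ and $t$ would be undirected in $\mathcal G$, giving an undirected triangle that $\mathcal G'$ lacks. So $x$ and $t$ are nonadjacent, and $(x,y,t)$ is not a collider path of $\mathcal G'$. Then $y\to t$ in $\mathcal G'$, contrary to the choice of $y$. Hence $x-y$ is the only undirected edge at $y$.

Change this edge to $x\to y$. The result is an ancestral structure, because $x$ has no arrowhead and $y$ no longer lies on an undirected edge. As $y$ has just one arrowhead, the collider paths are unchanged, and Lemma 2 gives equivalence. The undirected triangles are also unchanged, and $d$ has dropped by one. Induction gives the bound $1+2(d-1)^2\le2d^2$. $\square$

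If the undirected edges agree and $A_{\mathcal G}\subseteq A_{\mathcal G'}$, then $Cl=An_{\mathcal G}$ and $f=0$. So the distance is $d$, as Zhang and Spirtes showed for graphs without undirected edges. We use this below.

### 4.2 COMPLEXITY ANALYSIS

Let $\Gamma$ be a simple undirected graph with $n$ vertices and $m$ edges. Let $\tau(\Gamma)$ be the size of a smallest vertex cover, and let $k\ge1$. We build a skeleton with four layers, from lowest to highest.

1. For each vertex $i$ of $\Gamma$, a set $X_i$ of $k$ nodes.
2. For each $i$, two nodes $u_i$ and $v_i$, both adjacent to all of $X_i$.
3. For each ordered pair $(i,j)$ of adjacent vertices, a node $w_{ij}$ adjacent to $u_i$ and $v_j$.
4. For each $i$, a set $Z_i$ of $k$ nodes, adjacent to each other and to every node of layers 1–3.

Let
$$L_i=X_i\cup\{u_i\}\cup\{w_{ij}\}_j,\qquad R_i=X_i\cup\{v_i\}\cup\{w_{ji}\}_j ,$$
where $j$ ranges over the neighbors of $i$. Give each vertex $i$ one of six *states*, which determines two sets $T_i$ and $S_i$:

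| state | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $T_i$ | $\emptyset$ | $\{v_i\}$ | $\{v_i\}$ | $\emptyset$ | $\{u_i\}$ | $\{u_i\}$ |
| $S_i$ | $\emptyset$ | $L_i$ | $L_i\cup R_i$ | $L_i\cup R_i$ | $L_i\cup R_i$ | $R_i$ |

The edges inside $Z_i$, between $X_i$ and $T_i$, and between $S_i$ and $Z_i$ are bidirected. Every other edge is directed from the lower layer to the higher. The resulting graph is *admissible* if the sets $S_i$ are pairwise disjoint.

**Lemma 9** *All admissible graphs are MAGs, and they are equivalent. Their minimal collider paths are the single edges and the paths $(a,c,b)$ in which $a$ and $b$ are nonadjacent and $c$ is in a higher layer than both.*

**Proof:** Directed edges point upward, so there is no directed cycle. A directed path with two or more edges rises by at least two layers. It therefore cannot join two nodes of $Z_i$, or join $X_i$ to $T_i$. In every state, $S_i$ contains all children of its members in layers 2 and 3, and no member of $S_i$ has a child in $Z_i$. So no directed path leads from $S_i$ to $Z_i$, and the graph is ancestral.

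The listed paths are clearly minimal collider paths. Consider any collider path between nonadjacent nodes $a$ and $b$.

If one end is in layer 4, then $a\in Z_i$ and $b\in Z_j$ with $i\ne j$. All marks at layer 4 are arrowheads, so the whole path is bidirected. This is impossible, since every bidirected edge lies inside one of the disjoint sets $X_i\cup\{u_i,v_i\}\cup S_i\cup Z_i$.

So both ends are in layers 1–3. If the path has a node $c$ in layer 4, it has the listed subsequence $(a,c,b)$. Otherwise it stays in layers 1–3. Within these layers, a node of layer 1 has at most one arrowhead, and every bidirected edge has an end in layer 1. The path therefore has a single interior node, which is higher than both ends.

Thus every collider path between nonadjacent nodes has a listed subsequence, whose middle node is not in $An(\{a,b\})$. Theorem 1 gives maximality, and Theorem 2 gives equivalence. $\square$

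**Theorem 5** *Let $\mathcal G$ have every vertex in state 1, and let $\mathcal G'$ have every vertex in state 5. These are equivalent MAGs without undirected edges, with $d=4k(n+m)$ and $f=k^2n$. Moreover,*
$$dist(\mathcal G,\mathcal G')=d+2k^2\,\tau(\Gamma).$$

**Proof:** Both graphs are admissible. They differ in the marks
$$(x,u_i),\ (x,v_i),\ (u_i,z),\ (v_i,z),\ (w_{ij},z),\ (w_{ji},z)\qquad(x\in X_i,\ z\in Z_i),$$
which gives the value of $d$.

Call the $k^2$ marks $(x,z)$ with $x\in X_i$ and $z\in Z_i$ the *locks* of $i$. They are loose, since $x\to u_i$ in $\mathcal G$ and $u_i\to z$ in $\mathcal G'$. All other common arrowheads are firm, since tail paths go upward. So $f=k^2n$.

**(upper bound)** Let $C$ be a smallest vertex cover. Starting from $\mathcal G$, put the vertices of $C$ in state 0. Next move all other vertices together through states 2, 3, 4 and 5. Finally put the vertices of $C$ in state 5.

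These graphs are admissible, because $L_i\cup R_i$ meets $L_j\cup R_j$ for $i\neq j$ only if $i$ and $j$ are adjacent. Consecutive graphs have nested sets of arrowheads, so they can be joined without detours. In total, each differing mark changes once, each lock of a vertex of $C$ changes twice, and nothing else changes.

**(lower bound)** Let $\mathcal H$ be any MAG equivalent to $\mathcal G$. Let $i$ and $j$ be adjacent in $\Gamma$, and let $x\in X_i$, $z\in Z_i$ and $z'\in Z_j$. Then the following hold in $\mathcal H$.

- (i) At least one of $(x,u_i)$ and $(x,v_i)$ is a tail.
- (ii) For each $w$ in layer 3, at least one of $(w,z)$ and $(w,z')$ is a tail.
- (iii) Suppose that $(x,z)$ is an arrowhead. If $(x,u_i)$ is a tail, then $(w_{ij},z)$ is an arrowhead. If $(x,v_i)$ is a tail, then $(w_{ji},z)$ is an arrowhead.

Indeed, by Lemma 9, none of $(u_i,x,v_i)$, $(z,w,z')$, $(x,u_i,w_{ij})$ and $(x,v_i,w_{ji})$ is a collider path of $\mathcal H$. This gives (i) and (ii). In (iii), a tail $(x,u_i)$ forces $x\to u_i\to w_{ij}$. A tail $(w_{ij},z)$ would then complete a directed path from $x$ to $z$. The case of $v_i$ is the same.

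Consider any transformation through equivalent MAGs. Let $C$ be the set of vertices each of whose locks is deleted at some time. Each such lock must be restored, so there are at least $d+2k^2|C|$ changes. It remains to show that $C$ is a vertex cover.

Suppose that adjacent vertices $i$ and $j$ have locks $(x,z)$ and $(x',z')$, respectively, that are never deleted. Look at the first graph in which $(x,v_i)$ is a tail. By (i), $(x,u_i)$ was a tail in the preceding graph, so it still is. By (iii), both $(w_{ij},z)$ and $(w_{ji},z)$ are arrowheads. By (i) and (iii) applied to $j$, one of $(w_{ji},z')$ and $(w_{ij},z')$ is also an arrowhead. This contradicts (ii). $\square$

**Corollary 2** *For every positive multiple $d$ of $12$, there are equivalent MAGs without undirected edges that differ in $d$ marks and have distance $d+d^2/72$. The conjectures of Zhang and Spirtes and of Tian are both false.*

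**Proof:** Let $\Gamma$ be a single edge. Then $d=12k$ and the distance is $12k+2k^2$. For $k=1$ the graphs have ten nodes, twelve differences and distance fourteen.

For Tian's conjecture take $k=2$. Let $X_i=\{x,\bar x\}$, $z\in Z_i$ and $z'\in Z_j$. The mark at the higher end of a differing edge cannot change, because it is needed by a minimal collider path of the form $(x,u_i,\bar x)$, $(x,v_i,\bar x)$, $(u_i,z,v_i)$ or $(w,z,x)$ with $w$ in layer 3. Each change at a lower end also fails in $\mathcal G$:

| change | obstruction |
|---|---|
| delete $(x,v_i)$ | $x\to v_i\to z$ and $x\leftrightarrow z$ |
| delete $(u_i,z)$ | $x\to u_i\to z$ and $x\leftrightarrow z$ |
| delete $(w_{ij},z)$ | $u_i\to w_{ij}\to z$ and $u_i\leftrightarrow z$ |
| add $(v_i,z)$ | $v_i\to w_{ji}\to z$ and $v_i\leftrightarrow z$ |
| add $(x,u_i)$ | new minimal collider path $(u_i,x,v_i)$ |
| add $(w_{ji},z)$ | new minimal collider path $(z,w_{ji},z')$ |

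So no mark on a differing edge can be changed. $\square$

The quadratic order in Theorem 4 is therefore optimal. So is the coefficient $2$ in $d+2f$: when $\Gamma$ is complete, the distance is $d+2f(1-1/n)$.

**Corollary 3** *Given equivalent MAGs $\mathcal G$ and $\mathcal G'$ and an integer $\ell$, it is NP-complete to decide whether $dist(\mathcal G,\mathcal G')\le\ell$, even when there are no undirected edges.*

**Proof:** By Theorem 4, a shortest sequence has polynomial length if one exists. Each step can be verified in polynomial time (Ali, Richardson and Spirtes, 2009). Theorem 5 with $k=1$ gives a reduction from vertex cover, which is NP-complete (Karp, 1972). $\square$

## APPENDIX: PROOF OF LEMMAS 1 AND 3

We need three facts about collider paths.

**Lemma 10** *If $\mathcal G$ absorbs $\mathcal H$, and every minimal collider path of $\mathcal G$ is a collider path of $\mathcal H$, then the two graphs have the same minimal collider paths.*

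**Proof:** First we show that a minimal collider path $(c_0,\dots,c_m)$ is the only collider path of its graph that joins its ends and uses only its nodes. Any other would use an edge between some $c_i$ and $c_j$ with $j\ge i+2$. That edge has an arrowhead at $c_i$ unless $i=0$, and at $c_j$ unless $j=m$. So $(c_0,\dots,c_i,c_j,\dots,c_m)$ would be a collider path, contrary to minimality.

Let $\pi$ be minimal in $\mathcal H$. By absorption, $\mathcal G$ has a minimal collider path $\rho$ with the same ends that uses only nodes of $\pi$. It is a collider path of $\mathcal H$, so $\rho=\pi$.

Conversely, let $\pi$ be minimal in $\mathcal G$. It is a collider path of $\mathcal H$, so it has a subsequence $\rho$ with the same ends that is minimal in $\mathcal H$. By the previous paragraph $\rho$ is a collider path of $\mathcal G$, so $\rho=\pi$. $\square$

**Lemma 11** *Let $\mathcal H$ be a structure, and let $\sqsubseteq$ be a reflexive and transitive relation on $U$ such that:*

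1. *$x\sqsubseteq y$ whenever $(x,y)$ is a tail.*
2. *Every collider path between nonadjacent nodes $a$ and $b$ has an interior node $c$ with $c\not\sqsubseteq a$ and $c\not\sqsubseteq b$.*

*If $x$ is an interior node of a minimal collider path and $y$ is next to it on the path, then $x\not\sqsubseteq y$.*

**Proof:** Let the path be $(c_0,\dots,c_m)$. Call an interval $[i,j]$ with $j\ge i+2$ *bad* if every $c_l$ with $i<l<j$ satisfies $c_l\sqsubseteq c_i$ or $c_l\sqsubseteq c_j$. If the conclusion fails at $x=c_l$, then $[l-1,l+1]$ is bad. Take a longest bad interval $[i,j]$.

By Condition 2, $c_i$ and $c_j$ are adjacent. By minimality, $(c_0,\dots,c_i,c_j,\dots,c_m)$ is not a collider path. After reversing the path if necessary, we may therefore assume that $i>0$ and that $(c_i,c_j)$ is a tail. Then $c_i\sqsubseteq c_j$, so $c_l\sqsubseteq c_j$ for all $i\le l<j$. Hence $[i-1,j]$ is bad, a contradiction. $\square$

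**Lemma 12** *Let $\mathcal G$, $\mathcal G'$ and $Cl$ be as in Section 3, and let $a$ and $b$ be nonadjacent. No collider path of $\mathcal G'$ between $a$ and $b$ has all its interior nodes in $Cl(\{a,b\})$.*

**Proof:** Call a set $X\supseteq\{a,b\}$ *safe* if some set containing $X\setminus\{a,b\}$ separates $a$ and $b$. This means the same in both graphs, and $\{a,b\}$ is safe by maximality.

Since $An_{\mathcal G}(An_{\mathcal G}(X))=An_{\mathcal G}(X)$, Theorem 1 shows that $An_{\mathcal G}(X)$ is safe whenever $X$ is. The same holds for $An_{\mathcal G'}(X)$. Applying the two operators alternately, we reach $Cl(\{a,b\})$ after finitely many steps. This set is therefore safe, and Theorem 1 gives the claim. $\square$

**Proof of Lemma 1:** Condition 2 implies Condition 3 because every collider path has a minimal subsequence with the same ends. The converse is Lemma 10.

For Conditions 1 and 2, let $\mathcal H$ be any maximal structure, and let $\mathcal M$ be the MAG obtained from it by Theorem 1. Put $x\sqsubseteq y$ if $x\in An_{\mathcal H}(y)$. By maximality and Theorem 1, this relation satisfies the conditions of Lemma 11. So every minimal collider path of $\mathcal H$ remains a collider path of $\mathcal M$.

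Also, $\mathcal H$ absorbs $\mathcal M$, since $A_{\mathcal M}\subseteq A_{\mathcal H}$. By Lemma 10, $\mathcal H$ and $\mathcal M$ have the same minimal collider paths. Thus replacing both given structures by their MAGs affects neither Condition 1 nor Condition 2, and Theorem 2 finishes the proof. $\square$

**Proof of Lemma 3:** No tail of $\mathcal H$ is firm, and its undirected edges belong to $F$. Hence $An_{\mathcal H}(X)\subseteq Cl(X)$ for all $X$.

Suppose that $\mathcal H$ is not maximal. By Theorem 1, it has a collider path between nonadjacent nodes $a$ and $b$ with interior in $Cl(\{a,b\})$. By absorption, so does $\mathcal G'$, contrary to Lemma 12. So $\mathcal H$ is maximal.

Put $x\sqsubseteq y$ if $x\in Cl(y)$. By Lemma 12, this relation satisfies the conditions of Lemma 11 for $\mathcal G'$. So on any minimal collider path of $\mathcal G'$, the marks at interior nodes are firm, and the path is a collider path of $\mathcal H$. Lemma 1 now gives $\mathcal H\approx\mathcal G'$. $\square$
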